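# The Reliability Parameter of a Global Optimization Algorithm Using Derivatives: Worst-Case and Random Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal method of Gergel (1997) replaces the unknown Lipschitz constant of the first derivatives by $r$ times the largest curvature observed on its current partition. We ask how large $r$ must be when the objective is a polynomial. For one variable, the threshold above which every algebraic polynomial of degree $d$ is minimized on $[0,1]$ has exact order $d^{-2}2^{(d-3)^2/4}$. For univariate trigonometric polynomials of degree $n$ on a period, the threshold divided by $n^2$ has lower limit $1/4$ and upper limit $1$. In two or more variables, with the usual rule for choosing among equal edges, a single convex quadratic with its minimizer at a corner defeats every $r$. Random problems behave differently. In any fixed dimension and for any fixed $r\ge 3/2$ ($r>1$ for one variable), the method converges exactly to the global minimizers of a Gaussian random trigonometric polynomial on its period cube, with probability tending to one as the degree grows.

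**Key words:** Global optimization, Lipschitzian first derivatives, reliability parameter, diagonal algorithms, random trigonometric polynomials.

## 1. Introduction

Let $f$ be a smooth, possibly multiextremal function on a cube $D\subset R^N$. We wish to find

$$f^*=\min\{f(y):y\in D\} \tag{1.1}$$

from the values of $f$ and $\nabla f$ at successively chosen points. Let $L$ be the least constant such that

$$|\nabla f(y_1)-\nabla f(y_2)|\le L|y_1-y_2|,\qquad y_1,y_2\in D. \tag{1.2}$$

A standard way of handling an unknown Lipschitz constant, going back to Strongin (1978), is to estimate it from the data and multiply the estimate by a *reliability parameter* $r>1$. Methods of this type for (1.2) were given by Gergel (1997), Sergeyev (1998), and Sergeyev and Kvasov (2015).

The available theory says little about the choice of $r$. Its convergence conditions assume that the inflated estimate has become large enough, or assert that each function has its own unspecified threshold (Sergeyev and Kvasov (2015), Theorem 1). Without further information on $f$, no fixed multiplier is safe (Hansen *et al.* (1992), Stephens and Baritompa (1998)). Other methods obtain convergence by sampling everywhere densely (Kvasov and Sergeyev (2012), Malherbe and Vayatis (2017)). Average-case results exist for methods designed around a probability model (see Calvin (2016)).

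Gergel (1997) tests his method, called MDM, on a polynomial of degree eight and on random functions built from trigonometric polynomials. He recommends $1.5\le r\le3$. His sufficient conditions, however, require an estimate greater than $2L$, which $r$ times an observed curvature cannot reach when $r\le2$. This suggests a question. *Which values of $r$ make MDM reliable on all polynomials of a given degree, and which make it reliable on most of them?*

For one variable we find the growth of the worst-case threshold. It is quadratic in the degree for trigonometric polynomials on a period, and superexponential for algebraic polynomials on an interval. For several variables, with ties between edges broken by the least index, there is no threshold even for one convex quadratic. Our main result is that $r=3/2$, the lower end of the recommended range, nevertheless succeeds in every fixed dimension on asymptotically almost all Gaussian trigonometric polynomials of large degree. We know of no earlier result of either kind for a method with an estimated Lipschitz constant of the derivatives.

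Section 2 recalls the method. Sections 3 and 4 treat the worst case in one and in several dimensions. Section 5 contains the result for random problems.

## 2. The Method

SCHEME. MDM maintains a partition of $D$ into boxes $B=[\alpha,\beta]$, starting from $D$ itself. A *trial* is an evaluation of $f$ and $\nabla f$. Trials are made at the lower vertex $\alpha$ and the upper vertex $\beta$ of each box. Put $\Delta=|\beta-\alpha|$, $v=f(\alpha)$, $u=f(\beta)$, and let $v',u'$ be the derivatives at these vertices in the direction $(\beta-\alpha)/\Delta$. An iteration has three steps.

1. Compute
$$M_B=\max\left\{\frac{|u'-v'|}{\Delta},\ \frac{2(v-u+v'\Delta)}{\Delta^2},\ \frac{2(u-v-u'\Delta)}{\Delta^2}\right\} \tag{2.1}$$
and $M=\max_B M_B$. Set $m=rM$ if $M>0$, and $m=1$ otherwise.

2. For each box set $m_B=(m^2+M_B^2)/(2m)$ and
$$\theta=\frac{v-u+u'\Delta+m_B\Delta^2/2}{m_B\Delta^2+(u'-v')\Delta}.$$
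The *characteristic* of $B$ is the height at which two parabolas issuing from the ends of its diagonal cross:
$$R(B)=v+v'\theta\Delta-\tfrac12m_B\theta^2\Delta^2=u-u'(1-\theta)\Delta-\tfrac12m_B(1-\theta)^2\Delta^2. \tag{2.2}$$

3. Select a box with the least characteristic. Split its longest edge in the ratio $\theta:(1-\theta)$ and make trials at the two new ends of diagonals.

Among equal edges we take the one with the least index. Ties between boxes are broken by any fixed rule. For $N=1$ the two new trials coincide, and the method is Gergel's univariate MD.

With accuracy $\varepsilon$ the method stops when the selected box has $\Delta\le\varepsilon$. Unless stated otherwise, we let it run forever. It *fails* on $f$ if the infimum of the trial values exceeds $f^*$. For a class $\mathcal F$, let $r(\mathcal F)$ be the supremum of the values of $r$ for which it fails on some $f\in\mathcal F$.

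LEMMA 1. *Let $\kappa=\frac12\left(\frac{r-1}{r+1}\right)^2$.*

*(1) For every box, $M_B\le L$, $\ m/2\le m_B\le m$, $\ \kappa\le\theta\le1-\kappa$, and*

$$R(B)=(1-\theta)v+\theta u-\theta(1-\theta)\Delta^2\left(\frac{m_B}2+\frac{u'-v'}\Delta\right)\ge\min(u,v)-m\Delta^2. \tag{2.3}$$

*(2) There is an integer $Q=Q(N,r)$ such that, for every $t>0$, any ball of radius $t$ contains at most $Q$ trials that are initial or are made in splitting boxes with $\Delta>t$. In particular, the diagonals of the selected boxes tend to zero.*

*Proof.* Taylor's formula gives $M_B\le L$. By (2.1), the numerators of $\theta$ and $1-\theta$ are at least $(m_B-M_B)\Delta^2/2$, and their sum is at most $(m_B+M_B)\Delta^2$. Since $M_B\le m/r$,

$$\frac{m_B-M_B}{m_B+M_B}=\left(\frac{m-M_B}{m+M_B}\right)^2\ge2\kappa .$$

This is the argument of Lemma 1 in Gergel (1997), with a smaller constant. Averaging the two expressions (2.2) with weights $1-\theta$ and $\theta$ gives (2.3).

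By induction, the shortest edge of any box is at least $\kappa$ times its longest edge. Retain only the splits of boxes with $\Delta>t$. If there are any, they produce a partition with all edges at least $\kappa^2t/\sqrt N$. The trials in (2) correspond one to one to the ends of its diagonals, so comparing volumes proves (2). ∎

NOTATION. We write $\|\cdot\|$ for the maximum norm on $D$ and put $S(t)=\sin t/t$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 3 and may depend on $N$ and $r$ afterwards.

The class $\mathcal T_n$ consists of the real trigonometric polynomials of degree at most $n$ in each variable, on $D=[0,2\pi]^N$. The class $\mathcal P_d$ consists of the algebraic polynomials of degree at most $d$ on $[0,1]$. We use Bernstein's inequality $\|\partial_jg\|\le n\|g\|$ on $\mathcal T_n$ and Markov's inequality $\|g'\|\le2d^2\|g\|$ on $\mathcal P_d$ (see Borwein and Erdélyi (1995)).

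## 3. The One-Dimensional Case

Let $N=1$. For large $r$ we have $\theta=1/2+O(1/r)$, and (2.3) becomes

$$R(B)=(1-\theta)v+\theta u-(1+O(1/r))\,m\Delta^2/16. \tag{3.1}$$

An interval has *generation* $j$ if $j$ splits lead to it from $D$.

LEMMA 2. *If two adjacent intervals have $M_B\le\mu$, then so has their union. Hence $M$ is nondecreasing and has a limit $M_\infty$. Suppose that the method fails on an algebraic or trigonometric polynomial $f$. Then $M_\infty>0$, and after division of $f,L,m,R$ by $M_\infty$:*

*(1) $M_B\le1$ for every interval whose ends are trial points;*

*(2) $r\le2L$;*

*(3) if $r$ is large and the trial values differ by at most $\Omega$, then every interval that appears and is never split has $\Delta^2\le(16+O(1/r))\,\Omega/r$.*

*Proof.* Let $w,w'$ be the data at the common end, and let $\Delta_1,\Delta_2$ be the lengths. The claim for the first entry of (2.1) is clear. For the second,

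$$u-v-v'\Delta=(w-v-v'\Delta_1)+(u-w-w'\Delta_2)+(w'-v')\Delta_2\ge-\mu\Delta^2/2,$$

and the third is symmetric. If $M_\infty=0$, then $f$ agrees with an affine function at infinitely many points. It is therefore affine, and its minimum is found by an initial trial. Thus $M_\infty>0$, and (1) follows.

Suppose that $r>2L$. Then eventually $m_B>L$ for all $B$, so both parabolas in (2.2) lie below $f$. A global minimizer $x^*$ is interior, since the ends of $D$ are trial points. Let $x^*\in B$. The left parabola is concave, is at least $f^*$ at $\alpha$, and is at most $f^*$ at $x^*$. Hence it is at most $f^*$ to the right of $x^*$ (if $\alpha=x^*$, use $f'(x^*)=0$). Likewise the right parabola is at most $f^*$ to the left of $x^*$. So $R(B)\le f^*$. By (2.3), the selected intervals satisfy $\min(u,v)\le f^*+m\Delta^2\to f^*$, contrary to failure. This proves (2).

Finally, let $z$ be the infimum of the trial values. By (2.3), the selected characteristics have lower limit at least $z$. The same therefore holds for an interval that is never split. Since $m\to r$, (3) follows from (3.1). ∎

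TRIGONOMETRIC POLYNOMIALS. Here the threshold is asymptotically a staircase.

THEOREM 1. *Let $N=1$, and let $K=2^k$ be the largest power of two not exceeding $n$. As $n\to\infty$,*

$$r(\mathcal T_n)\le(1+o(1))K^2,$$

*and $r(\mathcal T_n)\sim K^2$ whenever $(n-K)/\ln n\to\infty$. Consequently*

$$\liminf r(\mathcal T_n)/n^2=1/4,\qquad \limsup r(\mathcal T_n)/n^2=1.$$

*Proof.* (1) *Upper bound.* Fix $\eta>0$. Suppose that the method fails on $f\in\mathcal T_n$ with $r\ge(1+\eta)K^2$, and normalize as in Lemma 2.

By periodicity and the union property, $M_B\le1$ for $B=[x,x+2\pi]$ whenever $x$ is a trial point. This gives $|f'(x)|\le\pi$, and then (2.1) gives $\Omega\le4\pi^2$. By Lemma 2(3), all intervals eventually have length $O(1/n)$.

On any such partition let $p$ be the piecewise linear interpolant of $f'$. Then $|p'|\le1$, and on each interval

$$|u-v-(u'+v')\Delta/2|\le\Delta^2. \tag{3.2}$$

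Summing (3.2) shows that the mean $\bar p$ is $O(1/n)$. It also shows that a periodic primitive of $p-\bar p$ agrees with $f$ at the nodes up to $O(1/n)$. The maximum and minimum of this primitive are stationary points at distance at most $\pi$ on the circle, so its oscillation is at most $\pi^2/4$.

Thus $\Omega\le\pi^2/4+O(1/n)$, and an interval that is never split has $\Delta\le(2\pi+o(1))/\sqrt r$. Intervals of generation $j\le k+1$ have length $2\pi2^{-j}(1+O(k/r))$. For large $n$, therefore, all intervals of generation at most $k$ are split. The $2K$ intervals of generation $k+1$ all appear, and their ends are within $O(k/r)$ of the multiples of $\pi/K$.

For an interval with centre $x$ consider

$$I_l=\frac12\int_{-1}^1s^lf''(x+s\Delta/2)\,ds,\qquad l=0,1.$$

We have $I_0=(u'-v')/\Delta$ and $I_1=(u'+v')/\Delta-2(u-v)/\Delta^2$. By (3.2), both are at most $2$ in absolute value on the intervals of generation $k+1$. Since $\|f'''\|\le nL$, on the exactly equal intervals they are bounded by $b=C(1+Ln^{-1}\ln n)$.

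We now use the aliasing computation familiar from sampling with derivatives (Jagerman and Fogel (1956)). Write $f''=\sum_{0<|j|<2K}c_je^{ijx}$ and $t_j=\pi j/(2K)$. The discrete Parseval identity over the $2K$ centres gives

$$\sum_{j=1}^{2K-1}\Big(|c_jS(t_j)-c_{j-2K}S(t_j-\pi)|^2+|c_jS'(t_j)-c_{j-2K}S'(t_j-\pi)|^2\Big)\le2b^2 .$$

The determinant

$$S(t)S'(t-\pi)-S'(t)S(t-\pi)=\frac{\pi\sin^2t}{t^2(\pi-t)^2}$$

is bounded away from zero on $(0,\pi)$. Hence $\sum|c_j|^2\le Cb^2$ and $L\le\sum|c_j|\le C\sqrt n\,b$. For large $n$ this gives $L\le C\sqrt n$, contradicting $r\le2L$.

(2) *Lower bound.* Fix $0<\eta<1/20$ and take $r=(1-3\eta)K^2$. Fix an even trigonometric polynomial $g$ with

$$|g''|\le1,\qquad 0=g(0)\le g\le\pi^2/4,\qquad g(\pi)>(1-\eta)\pi^2/4 .$$

For example, let $g''=p(\cos x)$, where $p$ is an odd polynomial with $0\le p\le1$ on $[0,1]$ that is close to $1$ on most of this interval.

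Run the method on $g$. The first split is at $\pi$, and afterwards $M>(1-\eta)/2$. For an interval of generation $j\le k$, the term subtracted in (3.1) is

$$(1+o(1))\,4^{k-j}M(1-3\eta)\pi^2/4 .$$

Since $3M(1-3\eta)>1.2$, every interval of generation below $k$ is preferred to every interval of generation $k$. So the first $K-1$ splits produce exactly the intervals of generation $k$. A split in generation $j$ misses the midpoint by $O(2^{-j}/r)$, so their ends are $x_j=2\pi j/K+O(1/r)$.

Define

$$w(x)=\prod_{j=1}^K|e^{ix}-e^{ix_j}|^2,\qquad f(x)=g(x)-n\,w(x)\sin^{2(n-K)}(x/2).$$

Then $f\in\mathcal T_n$. If $z$ is at distance at least $1/K$ from the $K$-th roots of unity, then $\prod|z-e^{ix_j}|$ is within a constant factor of $|z^K-1|$. The maximum principle on $|z|\le1+1/K$ gives $w\le C$. The same comparison gives $w(\pi+\pi/K)\ge c$, so $f^*<-1$ for large $n$.

Let $U$ be a fixed neighbourhood of $\pi$ on which $g>(1-2\eta)\pi^2/4$. If $(n-K)/\ln n\to\infty$, then $f-g$ and its first two derivatives are $o(1)$ outside $U$. The first $K-1$ splits for $f$ are those for $g$, because $w$ has a double zero at each $x_j$.

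Thereafter, as long as no interval meeting $U$ is split, we have $M\le1+o(1)$. By (3.1), the intervals meeting $U$ then have $R\ge\eta\pi^2/4-o(1)>0$. The leftmost interval has $v=v'=0$ and hence $R<0$. So no interval meeting $U$ is ever split again. All trial values are at least $-o(1)$, and the method fails.

The values of the two limits follow from these bounds. When $n-K\le\ln^2n$, we also use $r(\mathcal T_n)\ge r(\mathcal T_{K-1})\sim K^2/4$. ∎

ALGEBRAIC POLYNOMIALS. A polynomial may contain a large linear term, which (2.1) does not detect. The trials then form a geometric sequence, and the threshold is far larger. Put

$$\Lambda_d=d^{-2}\,2^{(d-3)^2/4}.$$

LEMMA 3. *Let $5\le l\le d$, let $x_0=1$, and let $|2^jx_j-1|\le d^{-2}$ for $j\le d$. If $q\in\mathcal P_{l-2}$ satisfies $|q(x_j)|+x_j|q'(x_j)|\le1$ for $0\le j\le d$, then $\|q\|\le C\Lambda_l$.*

*Proof.* Let $\pi_s$ be the monic polynomial whose zeros are the first $s$ terms of $x_0,x_0,x_1,x_1,\dots$ Newton's formula gives $q=\sum_{s\le l-2}c_s\pi_s$, where $c_s$ is the sum of the residues of $q/\pi_{s+1}$.

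For $i\ne j$ we have $|x_i-x_j|\ge(1-1.2\cdot2^{-|i-j|})\max(x_i,x_j)$. Hence the residue at $x_i$, where $2i\le s$, is at most

$$C(s-2i+1)\,x_i^{-(s-2i)}\prod_{j<i}x_j^{-2}\le C(s-2i+1)\,2^{i(s-1-i)}$$

in absolute value. Summing over $i$ gives $|c_s|\le C2^{(s-1)^2/4}$. For $s\ge2$,

$$|\pi_s(x)|\le(1-x)^2\max(x,0.6)^{s-2}\le Cs^{-2}.$$

Summing over $s$ completes the proof. ∎

THEOREM 2. *For $N=1$ and all sufficiently large $d$,*

$$c\Lambda_d\le r(\mathcal P_d)\le C\Lambda_d .$$

*Proof.* (1) *Lower bound.* Write $d=2k+2+e$ with $e\in\{2,3\}$, and put

$$p(x)=x^e\prod_{j=0}^k(x-2^{-j})^2,\qquad f(x)=x-\frac{p(x)}{p(1-1/d)} .$$

Then $f(1-1/d)<0$ and $p(1-1/d)\ge cd^{-2}$. Substituting $x=2^{-k}s$ shows that $|p''|\le C2^{-k(k+e-1)}$ on $[0,2^{-k}]$. Thus $|f''|\le\mu:=C/\Lambda_d$ on this interval, and $f\ge0$ there for large $d$.

Let $1<r<16/\mu$. At $0,1,1/2,\dots,2^{-k}$ the data are those of the function $x$. We claim inductively that the first $k$ splits bisect the leftmost interval, and that all later splits lie in $[0,2^{-k}]$.

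While this holds, $m<16$. An interval $[h,2h]$ with $h=2^{-j}$, $1\le j\le k$, has $R=3h/2-mh^2/16>h$. By (2.2), the characteristic of the leftmost interval is less than its length, which is at most $h$. So $[h,2h]$ is not selected, and the claim follows. All trial values are nonnegative, and the method fails.

(2) *Upper bound.* Suppose that the method fails on $f\in\mathcal P_d$ with $r\ge C_0\Lambda_d$, where $C_0$ is large. Normalize as in Lemma 2. At every trial point,

$$|f'(x)-f'(0)|\le x,\qquad |f(x)-f(0)-f'(0)x|\le3x^2/2. \tag{3.3}$$

First let $|f'(0)|\le3$. Then $\Omega\le9$, so all intervals eventually have length at most $C/\sqrt r\le1/(4d^2)$. Each contains a point where $|f''|\le1$. Markov's inequality gives $L\le1+L/2$, contradicting $r\le2L$.

Otherwise, after a reflection if necessary, $b=f'(0)\ge2$. By (3.3) and (2.1), the trial values increase strictly from left to right. Suppose that a leftmost interval $[0,h]$ is never split. Its characteristic is at most $f(h)-\kappa(f(h)-f(0))$, whereas the selected characteristics have lower limit at least $f(h)$. This is impossible. The right ends $x_j$ of the successive leftmost intervals thus form an infinite sequence, with $x_j=2^{-j}(1+O(d/r))$ for $j\le d$.

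Write $f(x)=f(0)+bx+x^2q(x)$. By (3.3), $|q|+x|q'|\le6$ at the positive trial points. Lemma 3 gives $\|q\|\le C\Lambda_d$. Failure implies $f^*<f(0)$, so $b\le C\Lambda_d$ and $\Omega\le C\Lambda_d$. If $C_0$ is large enough, Lemma 2(3) forces a split of $[x_1,1]$ at some point $y\in[0.7,0.8]$.

Now write $q(x)=q(y)+q'(y)(x-y)+(x-y)^2\tilde q(x)$. Up to a constant factor, $\tilde q$ satisfies the hypothesis of Lemma 3 with $l=d-2$. Hence $\|q\|\le C\Lambda_{d-2}$. By Markov's inequality, $L\le Cd^4\Lambda_{d-2}=o(\Lambda_d)$, again contradicting $r\le2L$. ∎

## 4. The Multi-Dimensional Case

For $N\ge2$ a minimizer may lie at a corner that no diagonal reaches.

THEOREM 3. *Let $N\ge2$ and $D=[0,1]^N$. For every $r>1$, the method of Section 2 fails on the strictly convex quadratic*

$$f(y)=y_2+(1-y_1-2y_2)^2+\sum_{j=2}^Ny_j^2 .$$

*Proof.* The unique minimizer is $y^*=(1,0,\dots,0)$. For a convex quadratic, $\theta=1/2$, the value $M_B$ depends only on the direction of the diagonal, and

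$$R(B)=f(\text{centre of }B)-(M_B+m_B)\Delta^2/8 .$$

The coordinates are therefore halved in the cyclic order $1,\dots,N$.

Fix $r$ and a small $h=2^{-j}$. Suppose that the cube $[1-h,1]\times[0,h]^{N-1}$ appears and is split, giving halves $B\ni y^*$ and $B'$. While both are present, $R(B)-R(B')=h^2/2$. So $B$ cannot be selected before $B'$ has been split in the second coordinate.

After that split, the partition always contains a sub-box of $B'$ that touches $y_2=0$ and has height at most $h/2$ in this coordinate. Its characteristic is at most $h/4+Ch^2$, while $R(B)\ge h/2-Ch^2$. For small $h$, the box $B$ is never selected.

Whether or not the cube is reached and split, $y^*$ thus lies in a box that is never split. This box is a neighbourhood of $y^*$ in $D$, and $y^*$ is not an end of its diagonal. Hence the trials stay at a positive distance from $y^*$. ∎

REMARK 1. For fixed $\varepsilon$ and large $r$, this example satisfies condition (4.9) in Theorem 2 of Gergel (1997). The proof of that theorem uses $\Delta\ge\varepsilon$. The example shows that its conclusion does not hold for the sequence continued past the stopping rule.

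## 5. Convergence for Random Problems

MODEL. Let $D=[0,2\pi]^N$. Distances are now measured on the torus, and Lemma 1(2) remains true with a larger $Q$. Let $\langle g,h\rangle$ be the mean of $gh$ over $D$, and let $\{e_j\}$ be an orthonormal basis of $\mathcal T_n$. We consider

$$f=(2n+1)^{-N/2}\sum_j\xi_je_j, \tag{5.1}$$

where the $\xi_j$ are independent standard normal variables. This field is stationary and has variance $1$. Its covariance function $\rho_n$ satisfies

$$\rho_n(z/n)\to\rho(z):=\prod_{j=1}^NS(z_j)$$

with all derivatives, uniformly on bounded sets. Note that $\nabla^2\rho(0)=-I/3$.

Put $H=\sqrt{2N\ln n}$. We keep $N$ and $r$ fixed, and *with high probability* means with probability tending to one as $n\to\infty$. Let $g$ be a centred Gaussian element of $\mathcal T_n$ with pointwise variance at most $s^2$. Bernstein's inequality and a union bound over a grid of $Cn^N$ points give, for large $n$,

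$$\Pr(\|g\|>s\ln n)\le e^{-c\ln^2n}. \tag{5.2}$$

APPROACH. We show that the method finds a value close to $-H$ before it starts refining locally. All wells of this depth have nearly the same shape. The curvature measured in any one of them then suffices to detect the deepest.

The first lemma is a uniform version of a classical fact: near a high extremum, a Gaussian field resembles its covariance function (see Lindgren (1972)).

LEMMA 4. *Fix $0<\tau\le1/4$ and $A>0$. Call $y$ deep if $f(y)\le-(1-\tau^2)H$. With high probability, $\|f\|\le2H$, the set $\{f\le-0.8H\}$ has volume at most $n^{-N/2}$, and*

$$\left|\frac{\nabla^2f(y+z/n)}{n^2H}+\nabla^2\rho(z)\right|\le3N\tau \tag{5.3}$$

*in operator norm for all deep $y$ and all $|z|\le A$.*

*Proof.* The variable

$$W=n^{-2}\big[\partial_i\partial_jf(y+z/n)-f(y)\,\partial_i\partial_j\rho_n(z/n)\big]$$

is independent of $f(y)$ and has variance at most $1$. Hence $|f(y)|+\tau|W|$ exceeds $(1+\tau^2)H-1$ with probability at most $n^{-N(1+\tau^2)+o(1)}$.

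Take grids of step $1/(n\ln^2n)$ in $y$ and $1/\ln^2n$ in $z$. They give $n^{N+o(1)}$ pairs, and when $\|f\|\le\ln n$ the discretization error is $o(1)$. So with high probability

$$|f(y)|+\tau|W|\le(1+\tau^2)H$$

for all $y,i,j$ and $|z|\le A$. At a deep point this gives $|W|\le2\tau H$ and $|f(y)+H|\le\tau^2H$, which imply (5.3). The expected volume of $\{f\le-0.8H\}$ is $O(n^{-0.64N})$, which gives the remaining assertion. ∎

The trial points depend on $f$, and for $N\ge2$ they may be arbitrarily close to one another. The next lemma shows that a trial far from its predecessors is still nearly independent of them. Put

$$\lambda=n^{-1}\ln^4n,\qquad \ell=\lambda/Q,\qquad Y(x)=(f(x),\nabla f(x)/n).$$

LEMMA 5. *For large $n$ there is an event $\mathcal G\subset\{\|f\|\le\ln n\}$, with $\Pr(\mathcal G^c)\le e^{-c\ln^2n}$, that has the following property. Let $X$ be a finite set with at most $Q$ points in any ball of radius $\ell$, and let $\operatorname{dist}(x,X)\ge\ell$. Then there is a vector $\zeta$, linear in $f$, such that:*

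*(1) $\zeta$ is independent of $(Y(y))_{y\in X}$;*

*(2) $|\zeta-Y(x)|\le C/\ln n$ on $\mathcal G$;*

*(3) $\zeta$ has covariance $\operatorname{diag}(1,1/3,\dots,1/3)+o(1)$, uniformly in $x$ and $X$.*

*Proof.* Greedy colouring divides $X$ into $\ell$-separated sets $X_1,\dots,X_Q$. Consider the Fejér kernel

$$F(y)=\prod_{j=1}^N\left(\frac{\sin(\mu y_j/2)}{\mu\sin(y_j/2)}\right)^2\le\prod_{j=1}^N\min\left(1,\frac{\pi^2}{\mu^2y_j^2}\right),\qquad |y_j|\le\pi .$$

Its Fourier coefficients are nonnegative and sum to $F(0)=1$. On an $\ell$-separated set, the off-diagonal column sums of the matrix $(F(y-y'))$ are at most $(1+C/(\mu\ell)^2)^N-1$. Choose an integer $\mu=O(1/\ell)$ that makes them at most $1/2$. The inverse matrix then has $\ell^1$ norm at most $2$.

Applying this to $X_q\cup\{x\}$, we obtain a combination $P_q$ of translates of $F$ that vanishes on $X_q$ and equals $1$ at $x$. The product $P=\prod_qP_q^2$ has degree at most $\nu=2Q\mu=O(n/\ln^4n)$. It vanishes on $X$ together with its gradient, and

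$$P(x)=1,\qquad\sum_k|\hat P(k)|\le4^Q.$$

Let $g$ be the orthogonal projection of $fP$ onto $\mathcal T_{n-\nu}$, and put $\zeta=(g(x),\nabla g(x)/n)$. Each component of $\zeta$ has the form $\langle f,Ph\rangle$ with $h\in\mathcal T_{n-\nu}$. Since $Ph\in\mathcal T_n$, its covariance with $f(y)$ is $(2n+1)^{-N}P(y)h(y)$. This function vanishes on $X$ together with its gradient, which proves (1).

Next,

$$fP-g=\sum_k\hat P(k)e^{ik\cdot y}f_k,$$

where $f_k$ is the part of $f$ with frequencies $k'$ such that $|k+k'|_\infty>n-\nu$. For $|k|_\infty\le\nu$ these frequencies satisfy $|k'|_\infty>n-2\nu$. Hence $E|f_k(y)|^2\le C\nu/n$.

Let $\mathcal G$ be the event that $\|f\|\le\ln n$ and $\|f_k\|\le C/\ln n$ for all such $k$. Its probability is as stated, by (5.2) applied to real and imaginary parts. On $\mathcal G$ we have $\|fP-g\|\le C/\ln n$. Bernstein's inequality and the bound $|\nabla P|\le C\nu$ now give (2).

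Since $\zeta-Y(x)$ is centred Gaussian, (2) implies that its variance tends to zero. The covariance of $Y(x)$ tends to the matrix in (3), and (3) follows. ∎

Each trial is created as a lower or an upper vertex. It remains a vertex of the same kind of some box in every later partition. Call it *descending* if it is a lower vertex with all $\partial_jf\le-n$, or an upper vertex with all $\partial_jf\ge n$. Its box then always has $v'\le-n$ or $u'\ge n$, respectively. By (2.2), the characteristic of this box never exceeds the value at the trial.

LEMMA 6. *Let $T$ be the first iteration at which the selected box has $\Delta\le\lambda$. Fix $0<\delta<1$. With high probability, a descending trial with value at most $-(1-\delta)H$ is made before iteration $T$.*

*Proof.* Order the two trials of each iteration. Call a trial made before $T$ *fresh* if it is at distance at least $\ell$ from all earlier trials. Before $T$, any ball of radius $\lambda=Q\ell$ contains at most $Q$ trials. Starting from any trial, pass to an earlier trial at distance less than $\ell$ for as long as possible. Fewer than $Q$ moves can be made. Thus every trial is within $\lambda$ of a fresh one, and any $s$ trials have at least $s/Q$ fresh trials within distance $\lambda$ of them.

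Suppose that a rule depending only on past results picks out some fresh trials and assigns to each a target $U\subset R^{N+1}$. For a Gaussian vector, conditioning on adaptively chosen linear observations gives the same law as conditioning on those observations fixed in advance (see Traub *et al.* (1988)). So Lemma 5 gives the conditional law of $\zeta$ at each fresh trial.

Assume that the unit ball about $\zeta$ lies in $U$ with conditional probability at least $p$. Let $E_s$ be the event that at least $s$ trials are picked and $Y(x)\notin U$ at the first $s$ of them. Then $\Pr(E_s)\le(1-p)\Pr(E_{s-1})+\Pr(\mathcal G^c)$, and hence

$$\Pr(E_s)\le(1-p)^s+\Pr(\mathcal G^c)/p. \tag{5.4}$$

(1) *The estimate becomes large.* Put $\lambda'=\lambda\ln n$. Among the ancestors of the box selected at $T$, let $B'$ be the last with $\Delta>\lambda'$. A split reduces a diagonal by a factor of at most $1/\kappa$. So $B'$ has diagonal at most $\lambda'/\kappa$, and at least $c\ln\ln n$ splits occur in it before $T$.

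There are consequently at least $c\ln\ln n$ fresh trials within $\lambda$ of $B'$. By Lemma 1(2), all but boundedly many of them come from splitting boxes with $\Delta\le\lambda'$. Apply (5.4) to all fresh trials coming from such boxes. The target is the set of descending values of $Y$, and $p$ is a positive constant. With high probability one of these trials is descending.

At iteration $T$ its box has $\kappa\lambda\le\Delta\le\lambda'$. From (2.1),

$$n\le\max(-v',u')\le|u-v|/\Delta+\tfrac32M_B\Delta .$$

On $\mathcal G$ the first term on the right is $o(n)$. Therefore $m\ge n/(2\lambda\ln n)$ at iteration $T$.

(2) *The partition is fine everywhere.* At this iteration every box has $\Delta\ge\kappa\lambda$. Hence

$$|v+v'\theta\Delta|\le Cn\Delta\ln n\le Cm\lambda\Delta\ln^2n .$$

By (2.2), the selected box has $R\ge-Cm\lambda^2\ln^2n$. A box with $\Delta\ge\lambda\ln^3n$ would have $R\le-cm\lambda^2\ln^6n$, so there is no such box. Thus at least $n^{N-o(1)}$ trials, and therefore at least $n^{N-o(1)}$ fresh trials, precede $T$.

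(3) *A deep value is found.* Apply (5.4) to all fresh trials. The target now consists of the descending values of $Y$ whose first coordinate is at most $-(1-\delta)H$. By Lemma 5(3), we may take $p=n^{-N(1-\delta)^2-o(1)}$. With $s=n^{N-o(1)}$, the right side of (5.4) tends to zero. ∎

It remains to compare the characteristic with the bottom of a well of the limiting shape $\phi=1-\rho$. As in the quasi branch and bound method of Dym (2020), the comparison is needed only for boxes containing the minimizer.

LEMMA 7. *Put $\gamma=1/12$ if $N=1$, and $\gamma=1/8.03$ if $N\ge2$. Let $a\le0\le b$ coordinatewise, let $h=b-a$, and let $0<\theta<1$. Then at least one of the following inequalities holds:*

$$\phi(a)+\theta\,h\cdot\nabla\phi(a)\le\gamma\theta^2|h|^2,\qquad \phi(b)-(1-\theta)\,h\cdot\nabla\phi(b)\le\gamma(1-\theta)^2|h|^2 . \tag{5.5}$$

*Proof.* For $0\le\theta\le1$ define

$$g_\theta(t)=\frac{1-S(t)+\theta tS'(t)}{t^2}=\frac12\int_0^1\big[(1-s)^2-\theta(1-s^2)\big]\cos st\,ds .$$

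The function $G(\theta)=\sup_tg_\theta(t)$ is convex, and $G(0)=1/6$. Since $tS'=\cos t-S$, we have $g_\theta(t)<0.05$ for $t\ge7$. The integral gives $|g_\theta''|\le1/15$. So the maximum on $[0,7]$ exceeds the maximum on the grid $0,0.1,\dots,7$ by less than $10^{-4}$. This justifies the last row of Table 1.

*Table 1. Upper bounds for $G$.*

| $\theta$ | 1/3 | 2/5 | 3/5 | 1 |
|---|---|---|---|---|
| Best grid point | 3.1 | 3.8 | 4.6 | 5.1 |
| Value of $g_\theta$ | 0.06754 | 0.06295 | 0.06041 | 0.06694 |
| Bound for $G(\theta)$ | 0.068 | 0.0635 | 0.061 | 0.068 |

Let $N=1$. The concave parabola $\phi(a)+\phi'(a)(x-a)-(x-a)^2/12$ is nonnegative at $a$. It is nonpositive at $0$, because $G(1)<1/12$. Hence it is nonpositive for $x\ge0$, and this also holds when $a=0$. The first inequality follows if $a+\theta h\ge0$. Otherwise the second follows by symmetry.

Let $N\ge2$, and let $\omega$ be uniform on $[-1,1]^N$, so that $\rho(z)=E\cos(\omega\cdot z)$. We use two theorems, due to Wintner and Khinchin (see Dharmadhikari and Joag-Dev (1988), Chapter 1). A sum of independent symmetric unimodal variables is symmetric unimodal. Every symmetric unimodal law is a mixture of uniform laws on intervals $[-t,t]$.

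Applied to $\omega\cdot a$, they give a random $t\ge0$ with $\rho(sa)=E\,S(st)$ for all $s$, and $Et^2=|a|^2$. Therefore

$$\phi(a)-\theta\,a\cdot\nabla\phi(a)=E\,t^2g_\theta(t)\le G(\theta)|a|^2 .$$

We also have $-1/4\le S\le1$ and $-1/3\le S'(t)/t\le1/12$. For the last bound, note that $S'\le0$ on $[0,4]$, while $S'(t)/t=(\cos t-S(t))/t^2\le5/64$ for $t\ge4$. It follows that

$$\partial_j\phi(a)=S'(|a_j|)\prod_{i\ne j}S(a_i)\le|a_j|/12.$$

Put $Z=-a\cdot b\ge0$ and $\Gamma(\theta)=\max\{G(\theta),\theta/12\}$. The left sides of (5.5) are at most

$$\Gamma(\theta)(|a|^2+Z)\quad\text{and}\quad\Gamma(1-\theta)(|b|^2+Z),$$

respectively. Since $|h|^2=|a|^2+|b|^2+2Z$, both inequalities can fail only if

$$\Phi(\theta):=\frac{\theta^2}{\Gamma(\theta)}+\frac{(1-\theta)^2}{\Gamma(1-\theta)}<8.03 .$$

We may assume $\theta\ge1/2$. Convexity and Table 1 exclude this in each of four ranges.

- On $[1/2,3/5]$, Cauchy's inequality gives $\Phi\ge1/(\Gamma(\theta)+\Gamma(1-\theta))\ge1/0.1245>8.03$.
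- On $[3/5,2/3]$, $\Phi\ge\theta^2/0.0622+(1-\theta)^2/0.068>8.1$.
- On $[2/3,3/4]$, $\Phi\ge\theta^2/0.064+(1-\theta)^2/0.093>8.1$.
- On $[3/4,1]$, $\Phi\ge\min(\theta^2/0.068,\,12\theta)>8.2$. ∎

THEOREM 4. *Fix $N\ge2$ and $r\ge3/2$, or $N=1$ and $r>1$. There are constants $\sigma,C>0$, depending only on $N$ and $r$, such that the following statements hold for the random polynomial (5.1) with probability tending to one as $n\to\infty$:*

*(1) the limit points of the trial sequence are exactly the global minimizers;*

*(2) for every $0<\varepsilon\le\sigma/n$, the method with accuracy $\varepsilon$ stops after at most $C\big(n^N+n^{N/2}\ln(1/\varepsilon)\big)$ iterations, having found a value at most $f^*+rL\varepsilon^2$.*

*Proof.* The hypothesis gives $r/12>\gamma$. Choose $\tau$ so small that $\eta=3N\tau\le1/24$ and

$$c_0:=\kappa^2\left[\frac r4\left(\frac13-2\eta\right)-\gamma\right]-\frac32\eta>0 .$$

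Choose $A\ge1$ such that $2+2\sqrt N\,t-\kappa^2t^2/16\le-3$ for $t\ge A$. Finally choose $\sigma\le1$ such that $4rN\sigma^2\le\tau^2$ and $|\nabla^2\rho(z)+I/3|\le\eta$ for $|z|\le\sigma$.

Assume the conclusions of Lemma 4, and of Lemma 6 with $\delta=\tau^2/2$. Then $L\le2Nn^2H$ and $m\le2rNn^2H$. Within distance $\sigma/n$ of any deep point, (5.3) gives

$$\nabla^2f\ge(1/3-2\eta)\,n^2H\,I\ge\tfrac14n^2H\,I. \tag{5.6}$$

From iteration $T$ on, the box of the trial provided by Lemma 6 has $R\le-(1-\tau^2/2)H$. By (2.3), every selected box with $\Delta\le\sigma/n$ therefore has a deep vertex. Let $T'\ge T$ be the first iteration selecting a box with $\Delta\le\sigma/n$. Inequality (5.6) holds on this box and on all its descendants. So from $T'$ on,

$$m\ge r(1/3-2\eta)\,n^2H. \tag{5.7}$$

Let $y^*$ be a global minimizer. It is deep, and it is stationary by periodicity. Let $B\ni y^*$ be a box present at or after $T'$. If $n\Delta\ge A$, then (2.2), (5.7) and the choice of $A$ give

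$$R(B)\le-3H\le f^*-H. \tag{5.8}$$

Suppose that $n\Delta<A$. Integrating (5.3) twice gives, for $|z|\le A$,

$$f(y^*+z/n)=f^*+H(\phi(z)+e(z)),\qquad|e(z)|\le\eta|z|^2/2,\quad|\nabla e(z)|\le\eta|z| .$$

Apply Lemma 7 with $a=n(\alpha-y^*)$ and $b=n(\beta-y^*)$. Here $|a|,|b|\le|h|=n\Delta$. Use the expression in (2.2) that corresponds to the valid inequality in (5.5). The term $e$ contributes at most $\frac32\eta H|h|^2$. By (5.7), together with $m_B\ge m/2$ and $\kappa\le\theta\le1-\kappa$, we obtain

$$R(B)\le f^*-c_0n^2H\Delta^2. \tag{5.9}$$

Thus every box selected from $T'$ on has $R<f^*$. By (2.3), it satisfies

$$\min(u,v)\le f^*+rL\Delta^2 . \tag{5.10}$$

This proves the error bound in (2). Since the selected diagonals tend to zero, it also shows that every limit point is a global minimizer.

If a global minimizer were not a limit point, some box containing it would never be split. By (5.8) or (5.9), its characteristic would stay below $f^*$ by a fixed amount. But by (2.3) the selected characteristics have lower limit at least $f^*$. This contradiction proves (1).

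It remains to count the iterations. By Lemma 1(2), at most $Cn^N$ selected boxes have $\Delta>\sigma/n$. Fix $t\le\sigma/n$ and consider the selected boxes with $t/2<\Delta\le t$. By (5.10), each has a deep vertex with value at most $f^*+Cn^2Ht^2$. If two such vertices $y,y'$ are within $\sigma/n$ of each other, then (5.6), applied at their midpoint, gives

$$f^*\le\tfrac12\big(f(y)+f(y')\big)-\tfrac1{32}n^2H|y-y'|^2 .$$

Hence $|y-y'|\le Ct$.

Each deep point is the centre of a ball of radius $c/n$ on which $f\le-0.8H$. By Lemma 4, a $(\sigma/n)$-separated set of deep points therefore has at most $Cn^{N/2}$ elements. So the boxes under consideration lie in at most $Cn^{N/2}$ balls of radius $Ct$. By Lemma 1(2), there are at most $Cn^{N/2}$ of them. Summing over $t=2^{-j}\sigma/n\ge\varepsilon$ completes the proof. ∎

REMARK 2. For $N\ge2$, take $a$ and $b$ of equal length on different coordinate axes, and $\theta=1/2$. This shows that Lemma 7 requires $\gamma\ge2G(1/2)\approx0.121$. The present argument therefore cannot go below $r\approx1.45$. We do not know whether Theorem 4 holds for all $r>1$ in every dimension.

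## 6. Conclusions

The reliability parameter needed by MDM depends sharply on whether all problems of a class are to be solved or only most of them. In one variable, the worst-case threshold has order $n^2$ for trigonometric polynomials on a period, and order $d^{-2}2^{(d-3)^2/4}$ for algebraic polynomials on $[0,1]$. In several variables it is infinite already for quadratics. For Gaussian trigonometric polynomials of large degree, the fixed value $r=3/2$ suffices with high probability in every fixed dimension.

The last result is asymptotic and concerns the model (5.1), which is related to, but different from, the random test class used by Gergel (1997). It gives no numerical success probability at a prescribed degree. The modification MDM1 and the mixed local and global mode of that paper have not been analysed here.
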